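# FLAT: Latent Recovery from Convexity Alone under Freely Evolving Causal Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Zhang and Cheng (2026) model an evolving causal mechanism as a convex combination of $K$ atomic mechanisms. They identify the $d$ latent variables through independent noise and labeled domains, and use convexity only afterwards. We show that convexity alone determines the latent space, even when the mixing coefficients are unobserved and depend arbitrarily on the state. If $2\le K\le d$, the coefficients explore an open set, and an explicit generic rank condition holds, then every representation that explains the transitions with $K$ experts is a projective image of the true one. On a full latent space it is an affine image. The conclusion fails for $K\ge d+1$ and fails with one spare expert. The proof rests on a new fundamental theorem of projective geometry for $d$-parameter families of planes, which is stable with every exponent below one. This yields **FLAT**, an estimator whose error from $T$ unlabeled transitions with noise level $\tau$ is nearly $\tau+T^{-1/2}$.

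## 1. Introduction

Causal representation learning (CRL) recovers latent variables from observations of their dynamics. The TRACE model of Fan et al. (2026) lets these dynamics move through a simplex of atomic mechanisms, as when a vehicle turns or a walker starts to run. Its mixing coefficients follow a function of time. Drivers and runners, however, respond to their own state. At a given time, different states may be governed by unrelated mixtures, so neither a clock nor a label says which transitions share a mechanism.

One **geometric** fact survives. From each state, the possible updates lie in a flat simplex whose vertices are the predictions of the atoms. A nonlinear change of latent coordinates usually bends these simplices. Yet there is only one simplex per state, and a learner may choose new experts and new coefficients at every state.

We therefore ask: **does the mere existence of a convex decomposition into $K$ mechanisms identify the latent space?**

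**Our Approach.** We study maps $H$ that keep these simplices flat. Comparing neighboring simplices shows that $|\det DH|^{-1/(d+1)}(1,H)$ is affine on each of them. We then show that a function affine on each simplex is affine outright. Hence $H$ is a ratio of affine maps.

**Contributions.** **(1) Problem.** We formulate CRL with arbitrary state-dependent mixing coefficients. **(2) Theory.** We prove projective identifiability for generic atoms whenever $2\le K\le d$, with a stability bound whose range of exponents is optimal. **(3) Method.** We obtain a nearly parametric finite-sample guarantee without labels or independent noise. **(4) Limits.** Counterexamples show that the range of $K$, the number of experts and the dimension of exploration cannot be relaxed.

## 2. Related Work

**Causal Representation Learning.** TRACE inherits latent identifiability from Yao et al. (2022), who require conditionally independent components. Yamada et al. (2026) allow continuous nonstationarity, with independent noise modulated by an observed variable. Recent label-free results use finitely many regimes (Balsells-Rodas et al., 2026) or Gaussian mixtures with piecewise affine decoders (Wu, 2026). Closest in spirit, Ahuja et al. (2022) describe the ambiguity of a representation through the maps that carry mechanisms to other admissible mechanisms. We determine those maps for a nonparametric class.

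**Controlled Dynamics.** Mixing coefficients can be read as actions in a control-affine system. Zhang et al. (2026) identify latent states from observed actions in a Gaussian model. Schur (2026) identifies hidden actions using diversity among demonstrators. Here both the state and a continuous action are hidden.

**Projective Geometry.** Shiffman (1995) characterizes projective maps locally from an open set of lines. Artstein-Avidan and Slomka (2016) do so globally from the lines through $d+2$ points. Neither assumes smoothness, but neither applies to our families in general. An open set of $(K-1)$-planes has $K(d-K+1)$ parameters, whereas lag-one dynamics supply only $d$. Our exact theorem is essentially classical for $K=d$ and, to our knowledge, new for $2\le K<d$.

We borrow three classical tools. Focal points of families of planes are surveyed by Mezzetti and Tommasi (2001). The algebra in Lemma A.1 is that of boundary-format tensors and Steiner bundles (Gelfand et al., 1994; Dolgachev and Kapranov, 1993). The weight $|\det DH|^{-1/(d+1)}$ is standard in projective differential geometry (Ovsienko and Tabachnikov, 2005).

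## 3. Problem Formulation

### 3.1 Generative Model

Let $z_t\in\mathbb R^d$ be the latent state. The history $y_t=z_{t-L:t-1}$ ranges over an open set $U\subset\mathbb R^n$, where $n=Ld$. The atoms are smooth ($C^\infty$) maps $f_0,\dots,f_{K-1}:U\to\mathbb R^d$. They produce the *drive*

$$u_t=\Phi(y_t,\alpha_t):=\sum_{k=0}^{K-1}\alpha_{t,k}f_k(y_t),\qquad \alpha_t\in\Delta^{K-1}. \tag{1}$$

All drives lie in an open set $\Omega\subset\mathbb R^d$. The state $z_t$ is drawn from a law determined by $u_t$, and we observe $x_t=g(z_t)$ for an unknown injective $g$. Write $Q_u$ for the law of $x_t$ given $u_t=u$. We assume that $u\mapsto Q_u$ is injective. The noise may be non-additive, dependent across coordinates, or absent. TRACE takes $f_k(y)=W^{(k)}y$ and $z_t=\sigma(u_t)+\epsilon_t$.

**Prior Work: Scheduled Coefficients.** In TRACE, $\alpha_t=\alpha(t)$ varies slowly with time.

**Our Formulation: Free Coefficients.** We allow $\alpha_t=\alpha(y_t,c_t)$ for an arbitrary unknown function $\alpha$ and a context $c_t$, such as time and experimental condition. For each history we use only the unordered set of laws $\{Q_{\Phi(y,\alpha(y,c))}\}_c$. Without noise, this is the set of possible next observations. Section 5 treats noise together with unobserved contexts.

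### 3.2 Mechanism Geometry

For $2\le K\le d$, put $m=K-1$ and $q=d-m$. Define

$$V(y)=[f_1(y)-f_0(y),\dots,f_m(y)-f_0(y)],\qquad J(y,\lambda)=\sum_{k=0}^m\lambda_kDf_k(y).$$

**Definition 3.1 (Nondegenerate History).** A history $y$ is *nondegenerate* if $V(y)$ has rank $m$ and

$$\operatorname{rank}\,[\,V(y)\mid J(y,\lambda)\,]=d\qquad\text{for all }\lambda\in\mathbb C^K\setminus\{0\}. \tag{2}$$

Geometrically, the plane spanned by the atoms has no complex focal point, even at infinity. For $L=1$, nondegeneracy is the nonvanishing of a single determinant (Lemma A.1). For $K=2$, $f_0(y)=y$ and $f_1(y)=y+v(y)$, it is the Hautus test for controllability of the pair $(Dv(y),v(y))$.

**Assumption 3.2 (Exploration).** There is a nonempty open set $O\subset U\times\operatorname{int}\Delta^{K-1}$ such that, for every $(y,a)\in O$, the history $y$ is nondegenerate and $a=\alpha(y,c)$ for some context $c$.

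The set $O$ may be arbitrarily small and need not approach a pure mechanism. By (2), $\Phi$ is a submersion on $O$, so $\Phi(O)$ is open.

### 3.3 Problem Statement

A fitted model has its own experts $\hat f_k$, coefficients $\hat\alpha$ and injective family $\hat Q$. We write its experts as functions of the true history and require no regularity of them. As is customary in CRL, we assume that the two parameterizations differ by a smooth diffeomorphism $H:\Omega\to H(\Omega)\subset\mathbb R^d$, so that $\hat Q_{H(u)}=Q_u$. When state and drive coincide in both models, $H=\hat g^{-1}\circ g$. The fitted model can reproduce the observed laws exactly when the following condition holds.

**Definition 3.3 (Admissible Representation).** The map $H$ is *admissible with $\hat K$ experts* if there are functions $\hat f_k$ such that

$$H\big(\Phi(y,\alpha(y,c))\big)\in\operatorname{conv}\{\hat f_0(y),\dots,\hat f_{\hat K-1}(y)\}\qquad\text{for all }y,c. \tag{3}$$

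We seek all maps that satisfy (3), exactly or approximately.

## 4. Identifiability Theory

We treat the latent space first, then the coefficients, then approximate fits. All proofs are in Appendix A. A map is *projective* if it has invertible differential and the form $\Lambda(u)/\ell(u)$, with $\Lambda:\mathbb R^d\to\mathbb R^d$ and $\ell:\mathbb R^d\to\mathbb R$ affine.

### 4.1 Identifiability of the Latent Space

**Theorem 4.1 (Projective Identifiability).** *Let $2\le K\le d$ and let Assumption 3.2 hold. If $H$ is admissible with at most $K$ experts, then $H$ is projective on every connected open subset of $\Omega$ in which $\Phi(O)$ is dense. If $\Omega=\mathbb R^d$ and $\Phi(O)$ is dense, then $H$ is affine.*

**Proposition 4.2 (Genericity).** *Let $2\le K\le d$.*

*(a) For almost every tuple of linear atoms, the nondegenerate histories form an open set of full measure.*

*(b) For any smooth atoms and almost every affine perturbation $f_k(y)+A_ky+b_k$, they form a dense open set.*

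*(c) Take two linear atoms with $L=1$ and $W^{(0)}$ invertible, and put $R=W^{(1)}(W^{(0)})^{-1}$. Almost every history is nondegenerate if $1$ is not an eigenvalue of $R$ and every complex eigenspace of $R$ is one-dimensional. Otherwise, near almost every point, a non-projective local diffeomorphism keeps all the segments straight.*

Thus two generic atoms suffice in every dimension $d\ge2$.

### 4.2 Recovery of Mixing Coefficients

Pure domains are needed only to name the vertices of each simplex.

**Corollary 4.3 (Coefficients).** *Suppose $H=\Lambda/\ell$ on $\Omega$ and the experts match the pure mechanisms, meaning $\hat f_k=H\circ f_k$. Then, at every nondegenerate history,*

$$\hat\alpha_k=\frac{\alpha_k\,\ell(f_k(y))}{\sum_j\alpha_j\,\ell(f_j(y))}. \tag{4}$$

*In particular, $\hat\alpha=\alpha$ when $H$ is affine.*

**Corollary 4.4 (The TRACE Parameterization).** *Let $2\le K\le d$ and $U=\Omega=\mathbb R^d$. Let the true and fitted models both have the form*

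$$z_t=\sigma\Big(\sum_{k<K}\alpha_{t,k}W^{(k)}z_{t-1}\Big)+\epsilon_t.$$

*Each has its own continuous, strictly increasing, component-wise activation and its own fixed noise law. Assume that the true activation is not affine and that $h=\hat g^{-1}\circ g$ is a smooth diffeomorphism of $\mathbb R^d$. Suppose every state is observed under each pure mechanism and under a fixed nonempty open set of coefficients. Suppose the fitted model reproduces these laws, using expert $k$ for pure mechanism $k$.*

*Then, for almost every tuple $(W^{(k)})$, the map $h$ is a permutation followed by coordinate scalings and shifts. All atomic graphs are recovered up to that permutation, and $\hat\alpha=\alpha$ at almost every state.*

This includes isotropic Gaussian noise, for which conditional independence alone cannot exclude rotations.

### 4.3 Stability

Call a class $\mathcal H$ of smooth maps $\Omega\to\mathbb R^d$ *tame* if, on each compact set, $H$, each of its derivatives, and $1/|\det DH|$ are bounded uniformly over $H\in\mathcal H$. With $O_y=\{\alpha:(y,\alpha)\in O\}$, define the flatness defect by

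$$\delta(H)^2=\int_U\inf_\Pi\int_{O_y}\min\big\{1,\operatorname{dist}(H(\Phi(y,\alpha)),\Pi)\big\}^2\,d\alpha\,dy,$$

where $\Pi$ ranges over affine $m$-planes.

**Theorem 4.5 (Stable Recovery).** *Let $2\le K\le d$. Let $O$ be an open set of pairs with nondegenerate histories and $\Phi(O)\subset\Omega$. Let $\Omega_0\subset\Phi(O)$ be compact and convex, and let $\mathcal H$ be tame. For every $\theta\in(0,1)$ there is $C$ such that each $H\in\mathcal H$ admits a projective map $P$ with*

$$\sup_{\Omega_0}|H-P|\le C\,\delta(H)^\theta. \tag{5}$$

**Remark 4.6 (Calibration).** The distortion (4) fixes every vertex of the simplex. Calibration at pure endpoints therefore cannot detect it.

**Remark 4.7 (Capacity).** TRACE uses $K\le d+1$ to solve for coefficients in given coordinates. Learning the coordinates from flatness requires $K\le d$, so that each simplex has a normal direction in which bending is visible.

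## 5. Method

FLAT (Fitting Latents to Atomic Transitions) uses pooled pairs $(\bar x^i,x^i)$, each an observed history and the next observation. It selects an encoder $e$ and $K$ experts by minimizing

$$\mathcal L_T=\frac1T\sum_{i=1}^T\ \min_{\beta\in\Delta^{K-1}}\Big|e(x^i)-\sum_k\beta_k\hat f_k(\bar x^i)\Big|^2. \tag{6}$$

A projection residual like that of TRACE's second stage thus becomes the whole training objective.

Assume that the pairs are i.i.d. and that $x=g(\Phi(y,\alpha)+\epsilon)$. The hidden triple $(y,\alpha,\epsilon)$ may have any joint law such that:

- $y$ lies in a closed ball $Y\subset U$, and $|\epsilon|\le\tau\le1$;
- the law of $(y,\alpha)$ dominates a positive multiple of Lebesgue measure on $O$.

The optimization runs over a class containing the true model. We require that the maps $H=e\circ g$ form a tame class on $\mathbb R^d$. We also require that the experts, as functions of $y$, be uniformly bounded in $C^r(Y)$ for each $r$.

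**Theorem 5.1 (Finite-Sample Recovery).** *Take $K$, $O$ and $\Omega_0$ as in Theorem 4.5, and let $\theta,\xi\in(0,1)$. With probability at least $1-\xi$, every minimizer of (6) admits a projective map $P$ with*

$$\sup_{\Omega_0}|e\circ g-P|\le C\Big(\tau^2+\frac{\log(2/\xi)}T\Big)^{\theta/2},$$

*where $C$ does not depend on $T$, $\tau$ or $\xi$.*

## 6. Ablating the Assumptions

**Proposition 6.1 (Sharpness).**

*(a) **Number of atoms.** For $K=1$, every $H$ is admissible. For $K\ge d+1$, suppose $\overline U$ is compact, the atoms extend continuously to it, and they affinely span $\mathbb R^d$ at each of its points. Suppose each coefficient vector is a vertex or has all entries at least $\kappa>0$. Then every diffeomorphism of $\mathbb R^d$ sufficiently close to the identity in the uniform norm is admissible with the $K$ experts $H\circ f_k$.*

*(b) **One spare expert.** Suppose $\alpha_0\ge\kappa>0$ throughout. For any unit vector $v$ and smooth $\phi$ with $0\le\phi\le\kappa$ and $|D\phi|\le1/2$, the map $u\mapsto u+\phi(u)v$ is admissible with $K+1$ experts.*

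*(c) **Exploration.** Let $K\ge3$, and suppose the drives at each history form a round sphere of dimension $K-2$. Then inversion about any point outside $\Omega$ is admissible with $K$ experts.*

*(d) **Projective ambiguity.** Every projective map whose denominator is positive on $\Omega$ and on the ranges of the atoms is admissible with $K$ experts.*

*(e) **Exponent.** If $O$ is bounded and $\Omega_0$ is a ball, (5) fails for $\theta=1$ on some tame class.*

## 7. Conclusion

A convex decomposition into $2\le K\le d$ generic mechanisms determines the latent space up to a projective map, however the coefficients are selected, provided they explore an open set. This identification is stable under small noise and sampling.

**Limitations.** We assume smooth changes of coordinates and a known $K$. Nondegeneracy requires the mechanism of every coordinate to vary. If a row is shared by all $W^{(k)}$, as in TRACE's single-edge synthetic benchmark, that coordinate can be warped without affecting (3). Theorem 5.1 retains an error floor at a fixed noise level and concerns global minimizers. We give no efficient algorithm and report no experiments.

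## Appendix A. Proofs

### A.1 Background

We use three published results.

**(F1)** (Eagon and Northcott, 1962.) Suppose the maximal minors of a $q\times d$ matrix of complex linear forms have a common zero set of codimension $d-q+1$. Then their syzygies are generated by the Laplace relations, whose coefficients are, up to sign, entries of the matrix. In particular, the $\binom dq$ minors are linearly independent over $\mathbb C$.

**(F2)** (Nirenberg, 1959.) On a bounded convex domain, for every $r$ and $\theta\in(0,1)$ there are $k$ and $C$ such that $\|F\|_{C^r}\le C\|F\|_{L^2}^\theta\|F\|_{C^k}^{1-\theta}$ for all smooth $F$.

**(F3)** (Kolmogorov and Tikhomirov, 1959.) A bounded subset of $C^r$ on a ball in $\mathbb R^n$ has a uniform $\varepsilon$-net of log-cardinality $O(\varepsilon^{-n/r})$.

### A.2 From Nondegeneracy to a Spanning Property

For each set $I$ of $q$ columns of $J$, put

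$$\mu_I(y,\lambda)=\det[\,V(y)\mid J(y,\lambda)_I\,].$$

This is a form of degree $q$ in $\lambda$.

**Lemma A.1.** *A history $y$ is nondegenerate if and only if the $\mu_I(y,\cdot)$ span all forms of degree $q$ in $K$ variables.*

*Proof.* Spanning forms have no common nonzero root, which gives both rank conditions.

Conversely, let $y$ be nondegenerate. Let the rows of the $q\times d$ matrix $N$ be an orthonormal basis of $(\operatorname{im}V)^\perp$, and set $M(\lambda)=NJ(y,\lambda)$. Block elimination gives

$$\det M_I=\pm\mu_I/\sqrt{\det V^\top V}. \tag{7}$$

By (2), $\eta M(\lambda)\ne0$ for all nonzero complex $\eta$ and $\lambda$. These row vectors form a projective variety of dimension at most $(q-1)+m=d-1$. The left kernel of a generic complex $n\times d$ matrix $X$ has codimension $d$ and misses this variety. Hence $M(\lambda)X$ has rank $q$ for every $\lambda\ne0$.

The maximal minors of $MX$ therefore vanish together only at the origin, which has codimension $K=d-q+1$. By (F1) they are independent. Their number $\binom dq=\binom{m+q}q$ is the dimension of the space of forms, so they span it. By Cauchy–Binet they are combinations of the $\det M_I$. The real forms $\mu_I$ thus span over $\mathbb C$, and hence over $\mathbb R$. ∎

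### A.3 Proof of Theorem 4.5: Stable Recovery

We may assume $\delta=\delta(H)\le1$, since otherwise $P=\mathrm{id}$ suffices. Use the coordinates $s=(\alpha_1,\dots,\alpha_m)$, so that $\Phi(y,s)=f_0(y)+V(y)s$. Fix closed balls $B$ and $S$ with $B\times S\subset O$, and put

$$G=H\circ\Phi,\qquad \rho=|\det DH|^{-1/(d+1)},\qquad \Psi=(\rho,\rho H).$$

All constants are uniform over $\mathcal H$. Call a function *negligible* if each of its derivatives, including the function itself, is uniformly $O(\delta^\theta)$ for every $\theta<1$. By (F2), a function bounded in every $C^k$ is negligible once its $L^2$ norm is $O(\delta^\theta)$ for every $\theta<1$. When $\delta=0$, negligible means zero.

**Step 1: Each image is close to its tangent planes.** On $B\times S^{m+2}$ consider

$$\omega=\bigwedge_{i=1}^{m+1}\big(G(y,s^i)-G(y,s^0)\big).$$

This is a polynomial in $m+2$ bounded points, and it vanishes when they lie in an $m$-plane. Hence, for every such plane $\Pi$,

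$$|\omega|\le C\sum_i\min\{1,\operatorname{dist}(G(y,s^i),\Pi)\}.$$

It follows that $\|\omega\|_{L^2}\le C\delta$, so $\omega$ is negligible.

Let $\hat V(y,a)=D_sG(y,a)$, with columns $\hat v_j$. Its least singular value is bounded below. For each $i\le m$, differentiate $\omega$ in the $i$th coordinate of $s^i$. Then set $s^0=\dots=s^m=a$ and $s^{m+1}=a+s$. This shows that

$$\hat v_1\wedge\dots\wedge\hat v_m\wedge\big(G(y,a+s)-G(y,a)\big)$$

is negligible. With $\beta=\hat V^\dagger(G(y,a+s)-G(y,a))$, we obtain

$$G(y,a+s)=G(y,a)+\hat V(y,a)\,\beta(y,a,s)+\text{negligible},\qquad \beta=s+O(|s|^2). \tag{8}$$

**Step 2: Comparing neighboring planes.** Fix an interior point $(y,a)$ and expand in $s$ at $0$. Write $F\equiv F'$ if each Taylor coefficient of $F-F'$ is $O(\delta^\theta)$ for every $\theta<1$, uniformly in $(y,a,H)$. Each coefficient of each series below is uniformly bounded. Thus $\equiv$ respects sums, products, differentiation in $s$, and real powers of series with constant term $1$.

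Take $N$ as in Lemma A.1, write $J(s)=D_y\Phi(y,a+s)$ and $M(s)=NJ(s)$, and set

$$H_0=DH(\Phi(y,a)),\qquad A(s)=H_0^{-1}DH(\Phi(y,a+s)),\qquad \Gamma=NAN^\top,\qquad\gamma=\det\Gamma.$$

Note that $\gamma(0)=1$. Differentiating (8) in $s$ gives $AV\equiv VD_s\beta$. Since $I=VV^\dagger+N^\top N$, it follows that

$$NA\equiv\Gamma N,\qquad \det A\equiv\gamma\det D_s\beta. \tag{9}$$

Next differentiate (8) in $y$ and multiply on the left by $NH_0^{-1}$. This kills the term $\hat VD_y\beta$, because $\hat V=H_0V$. We get

$$\Gamma(s)M(s)\equiv\hat M(\beta(s)),\qquad \hat M(t):=NH_0^{-1}\Big(D_yG(y,a)+\sum_jt_jD_y\hat v_j\Big). \tag{10}$$

Let $\mathcal P_q$ denote the polynomials of degree at most $q$ in $m$ variables. The maximal minors of $\hat M$ lie in $\mathcal P_q$. By Lemma A.1, those of $M$ span $\mathcal P_q$. By (7) and compactness of $B\times S$, each monomial in $\mathcal P_q$ is a combination of them with bounded coefficients. Taking maximal minors in (10) therefore shows:

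$$\text{for each monomial }p\in\mathcal P_q\text{ there is }\hat p\in\mathcal P_q\text{ with bounded coefficients and }\ \gamma\,p\equiv\hat p\circ\beta. \tag{11}$$

**Step 3: $\Psi$ is nearly affine on each plane.** Recall that $\gamma(0)=1$ and $\beta=s+O(|s|^2)$. Comparing (11) degree by degree shows that $\hat p\equiv p$ in all degrees up to $\deg p$.

Taking $p=s_j^q$ gives $\beta_j^q\equiv\gamma s_j^q$. Put $\ell=\gamma^{-1/q}$. Then

$$(\beta_j-s_j/\ell)\sum_{i=0}^{q-1}\beta_j^i(s_j/\ell)^{q-1-i}\equiv0.$$

The second factor is $qs_j^{q-1}$ plus terms of higher degree. It can be cancelled, by induction on the homogeneous parts of the first factor. Hence $\beta\equiv s/\ell$.

Now take $p=s_1^{q-1}$. Then $\hat p\equiv p+\hat p_q$ with $\hat p_q$ homogeneous of degree $q$. Multiplying (11) by $\ell^q$ gives

$$s_1^{q-1}\equiv\ell\,s_1^{q-1}+\hat p_q(s).$$

The terms of degree above $q$ show that $\ell\equiv1+b^\top s$ for some vector $b$. Consequently

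$$\det D_s\beta\equiv\det\big(\ell^{-1}(I-sb^\top/\ell)\big)\equiv\ell^{-(m+1)}.$$

By (9), $\det A\equiv\ell^{-q-m-1}=\ell^{-(d+1)}$. With $\rho_0=\rho(\Phi(y,a))$, this and (8) give

$$\rho\circ\Phi\equiv\rho_0\,\ell,\qquad(\rho H)\circ\Phi\equiv\rho_0\big(\ell\,G(y,a)+\hat Vs\big).$$

Both right-hand sides are congruent to affine functions of $s$. Since $(y,a)$ was arbitrary, (F2) shows that $D_s^2(\Psi\circ\Phi)$ is negligible on $B\times S$.

**Step 4: Gradients are nearly constant on each plane.** Let $\psi$ be a scalar function whose derivatives are bounded on compact sets uniformly in $H$. We claim that

$$D_s^2(\psi\circ\Phi)\text{ negligible}\quad\Longrightarrow\quad D_s\big((D\psi)\circ\Phi\big)\text{ negligible}. \tag{12}$$

Fix $(y,a)$ and put $w(s)=D\psi(\Phi(y,a+s))-D\psi(\Phi(y,a))$. The hypothesis gives $wV\equiv0$. Thus $w\equiv\eta N$, where $\eta=wN^\top$ and $\eta(0)=0$. Moreover,

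$$\eta M\equiv wJ=D_y(\psi\circ\Phi)(y,a+s)-D\psi(\Phi(y,a))J(s).$$

The right side is congruent to an affine function of $s$, because $D_yD_s^2(\psi\circ\Phi)$ is negligible.

By Cramer's rule, each product $\eta_i\det M_I$ is congruent to an element of $\mathcal P_q$. By the spanning property, so is $\eta_is_1^q$. But $\eta_i(0)=0$, so every term of $\eta_is_1^q$ has degree above $q$. Hence $\eta\equiv0$ and $w\equiv0$. Together with (F2), this proves (12).

**Step 5: The full Hessian is negligible.** Let $\chi$ be a first partial derivative of a component of $\Psi$. By Step 3 and (12),

$$D_s(\chi\circ\Phi)=(D\chi\circ\Phi)V$$

is negligible. So (12) applies to $\chi$ as well, and $D_s(D\chi\circ\Phi)$ is negligible. Consider the identity

$$\partial_{s_1}D_y(\chi\circ\Phi)=\partial_{s_1}(D\chi\circ\Phi)\,D_y\Phi+(D\chi\circ\Phi)(Df_1-Df_0).$$

Its left side and the first term on its right are negligible. Therefore $(D\chi\circ\Phi)[\,V\mid Df_1-Df_0\,]$ is negligible. The bracketed matrix has rank $d$, by (2) with $\lambda=(-1,1,0,\dots,0)$, so it has a bounded right inverse on $B$. We conclude that $|D^2\Psi|\le C\delta^\theta$ on $\Phi(B\times S)$.

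**Step 6: Integration.** Finitely many such images cover $\Omega_0$, because $\Phi$ is open on $O$. Let $(\ell_0,\Lambda_0)$ be the first-order Taylor polynomial of $\Psi$ at some $u_0\in\Omega_0$. By convexity, it is within $C\delta^\theta$ of $\Psi$ on $\Omega_0$.

Since $\rho$ is bounded below, so is $\ell_0$ when $\delta$ is below a fixed threshold. Then $P=\Lambda_0/\ell_0$ satisfies (5). It is projective because $DP(u_0)=DH(u_0)$ is invertible. For $\delta$ above the threshold, take $P=\mathrm{id}$ and enlarge $C$. ∎

### A.4 Proof of Theorem 4.1: Projective Identifiability

The convex hull of at most $K$ points lies in an $m$-plane, so (3) gives $\delta(H)=0$. The class $\{H\}$ is tame, and Step 5 gives $D^2\Psi=0$ on $\Phi(O)$. By continuity, $\Psi$ is affine on each connected open subset of $\Omega$ in which $\Phi(O)$ is dense. There $H=(\rho H)/\rho$ is projective. On all of $\mathbb R^d$, the positive affine function $\rho$ must be constant. ∎

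### A.5 Proof of Proposition 4.2: Genericity

By Lemma A.1, degeneracy is given by polynomial equations in the values and first derivatives of the atoms. We first exhibit one nondegenerate example.

Take distinct reals $r_0=1,r_1,\dots,r_d$ and $y=(1,\dots,1)^\top$. Let $W^{(k)}=\operatorname{diag}(r_1^k,\dots,r_d^k)$, padded with zero columns if $L>1$. If $Vb=0$, the polynomial $\sum_{k=1}^mb_k(x^k-1)$ has $d+1$ roots, so $b=0$.

Suppose a complex row vector $\eta$ annihilates $V$ and $J(y,\lambda)$, with $\lambda\ne0$. Then $\eta_i\sum_k\lambda_kr_i^k=0$ for each $i$, so at most $m$ entries of $\eta$ are nonzero. Put $\eta_0=-\sum_{i\ge1}\eta_i$. The equation $\eta V=0$ gives

$$\sum_{i=0}^d\eta_ir_i^k=0\qquad(0\le k\le m).$$

At most $m+1$ nodes occur, so Vandermonde's determinant forces $\eta=0$.

**(a)** The degenerate pairs $(W,y)$ form a proper algebraic set. Apply Fubini's theorem.

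**(b)** At a fixed $y$, the perturbation parameters map affinely and bijectively onto the values and first derivatives of the atoms. So $y$ is nondegenerate for almost every perturbation. Apply this to a countable dense set of histories, and note that nondegeneracy is an open condition.

**(c)** Put $w=W^{(0)}y$. Then $V=(R-I)w$ and $J=(\lambda_0I+\lambda_1R)W^{(0)}$. So $y$ is degenerate exactly when some left eigenvector of $R$ annihilates $(R-I)w$. Under the stated spectral condition, this confines $w$ to finitely many proper subspaces.

Otherwise we construct a nonconstant function $\chi$ that is constant, where defined, along each line $w+s(R-I)w$. If $\eta R=\eta$ for a real $\eta\ne0$, take $\chi(u)=\eta u$. If $\eta,\eta'$ are independent left eigenvectors for one eigenvalue, take a nonconstant real or imaginary part of $\eta u/\eta'u$.

At almost every $u_0$, $\chi$ is smooth with $D\chi(u_0)\ne0$. Choose a smooth $\phi$ vanishing exactly on $(-\infty,\chi(u_0)]$ and a vector $v\neq0$. Then $u\mapsto u+\phi(\chi(u))v$ is a local diffeomorphism at $u_0$ that translates each line. On every small ball about $u_0$ it equals the identity on an open subset but not everywhere. It is therefore not projective. ∎

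### A.6 Proofs of Corollaries 4.3 and 4.4

**Corollary 4.3.** The map $\ell\cdot(1,H)$ is affine. For $u=\Phi(y,\alpha)$ this gives

$$(1,H(u))=\sum_k\frac{\alpha_k\ell(f_k(y))}{\ell(u)}\,\big(1,H(f_k(y))\big). \tag{13}$$

The vectors on the right are independent, since projective maps preserve affine independence. This proves (4). ∎

**Corollary 4.4.** No probability law is invariant under a nonzero translation, so $Q$ and $\hat Q$ are injective. For almost every tuple, $W^{(0)}$ is invertible and Proposition 4.2(a) applies.

Agreement on pure mechanism $0$ gives $\hat Q_{H(u)}=Q_u$ for $H=\hat W^{(0)}\circ h\circ(W^{(0)})^{-1}$. Hence $H$ is injective, $\hat W^{(0)}$ is invertible, and $H$ is a diffeomorphism. Let $O$ consist of all nondegenerate histories paired with the observed open set of interior coefficients. That set contains an $\alpha$ with $\sum_k\alpha_kW^{(k)}$ invertible, so $\Phi(O)$ is dense. By Theorem 4.1, $H(u)=Bu+b$ and therefore $h(z)=Az+a$, with $A$ and $B$ invertible. Corollary 4.3 gives $\hat\alpha=\alpha$ at almost every state.

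Equality of the conditional laws now forces $\hat\sigma(Bu+b)-A\sigma(u)$ to be constant. Suppose a row of $B$ has nonzero entries in columns $j\ne j'$. Taking mixed differences in $u_j$ and $u_{j'}$ shows that all second differences of $\hat\sigma$ vanish. Then $\hat\sigma$ is affine, and so is $\sigma$, a contradiction.

Thus $B$ is a scaled permutation matrix. Each coordinate of $A\sigma(u)$ then depends on only the corresponding coordinate of $u$, so $A$ has the same nonzero pattern. Finally, the pure mechanisms give $\hat W^{(k)}=BW^{(k)}A^{-1}$, which identifies the graphs. ∎

### A.7 Proof of Theorem 5.1: Finite-Sample Recovery

All drives and next states lie in a fixed ball. On it, the loss in (6) takes values in some interval $[0,b]$ and is Lipschitz in $(H,\hat f)$ for the uniform norm. Fix $\nu\in(0,1)$. By (F3), the model class has a $1/T$-net of log-cardinality at most $CT^\nu$.

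For a fixed model with population loss $\mathcal L$, the multiplicative Chernoff bound gives

$$\Pr(\mathcal L_T\le\mathcal L/2)\le e^{-T\mathcal L/(8b)}.$$

Take a union bound over the net and use the Lipschitz property. With probability at least $1-\xi$, every model satisfies

$$\mathcal L\le2\mathcal L_T+C\,\frac{T^\nu+\log(1/\xi)}T.$$

The true model has $\mathcal L_T\le\tau^2$, so every minimizer does too. Removing the noise moves $e(x)$ by at most $C\tau$. The convex hull of the experts lies in an $m$-plane, so domination on $O$ gives $\delta(H)^2\le C(\mathcal L+\tau^2)$.

Put $t=\tau^2+\log(2/\xi)/T$. If $t>1$, take $P=\mathrm{id}$. Otherwise $\delta(H)^2\le Ct^{1-\nu}$. Choose $\nu<1-\theta$ and apply Theorem 4.5 with exponent $\theta/(1-\nu)$. ∎

### A.8 Proof of Proposition 6.1: Sharpness

**(a)** For $K=1$, take $\hat f_0=H\circ f_0$. For $K\ge d+1$, let $\hat F(y)$ have columns $(1,H(f_k(y)))$. When $\|H-\mathrm{id}\|_\infty$ is small, compactness shows that $\hat F^\dagger$ is a uniformly bounded right inverse. For $u=\Phi(y,\alpha)$, set

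$$\hat\alpha=\alpha+\hat F^\dagger\big((1,H(u))-\hat F\alpha\big).$$

Then $\hat F\hat\alpha=(1,H(u))$, so in particular the entries of $\hat\alpha$ sum to one. The correction vanishes at vertices and is $O(\|H-\mathrm{id}\|_\infty)$ elsewhere. Once it is below $\kappa$, $\hat\alpha$ lies in the simplex.

**(b)** Keep the true atoms and add the expert $f_0+v$. Move weight $\phi(u)$ from $f_0$ to the new expert.

**(c)** Inversion maps a $(K-2)$-sphere avoiding its center to another $(K-2)$-sphere. The image is a bounded subset of a $(K-1)$-plane, so it lies in the convex hull of $K$ points.

**(d)** The weights in (13) are nonnegative and sum to one.

**(e)** Let $u_0$ be the center of $\Omega_0$, and let $v\perp v'$ be unit vectors. Take a smooth $\phi:\mathbb R^d\to[0,1]$ supported in the unit ball, with $\phi(0)=1$. For small $r$, the maps

$$H_r(u)=u+e^{-1/r}\phi\big((u-u_0)/r\big)\,v$$

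form a tame class. Since $O$ is bounded and $\Phi$ is a submersion, the measure of $O\cap\{|\Phi-u_0|\le r\}$ tends to zero. Using the true planes gives $\delta(H_r)=o(e^{-1/r})$.

The map $H_r$ fixes the endpoints of the diameter in direction $v'$ and moves its midpoint by $e^{-1/r}v$. A projective map on $\Omega_0$ sends that midpoint into the segment joining the images of the endpoints. Its uniform distance from $H_r$ is therefore at least $e^{-1/r}/2$. ∎
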